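# DIRECTED GRAPHS RENDER LAPLACE-TRANSFORM NETWORKS COMPRESSIBLE WHERE UNDIRECTED GRAPHS CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small a graph can be if all spectral networks are to transfer to it from a given undirected graph. We consider ReLU networks with a linear last layer, built from a fixed finite bank of decaying Laplace transform filters. Edge weights are non-negative, and signals move between graphs by linear contractions. Suppose the filters retain $k$ eigenmodes at a fixed accuracy. We show that a *directed* graph with $O(k\log^3 k)$ nodes always suffices. This matches a rank lower bound up to logarithmic factors and a factor three in accuracy. Our main finding is that *undirected* graphs admit no polynomial bound. For heat filters and every sufficiently small fixed accuracy, we construct undirected graphs with $N$ nodes that can be replaced by directed graphs with $N^{o(1)}$ nodes, while every undirected replacement needs $\Omega(N)$ nodes. The same lower bound holds whenever the interpolation operator commutes with ReLU, as the existing transferability theorem requires.

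## 1 INTRODUCTION

Transferability allows a graph neural network to be evaluated on a small graph in place of a large one. Guarantees are known for graphs sampled from a common space (Ruiz et al., 2020; Levie et al., 2021) and for coarsened graphs (Joly & Keriven, 2024; Koke et al., 2026).

The paper *Laplace-Transform-Filters render Spectral Graph Neural Networks Transferable*, cited below as [LTF], compares two possibly directed graphs through their heat flows. Signals move between the graphs by linear operators $J$ and $\tilde J$. For single filters these operators are arbitrary (Theorem 4.4 there). For networks, $\tilde J$ must commute with the activation function (Theorem 4.7 there). With ReLU, each node of the large graph must then read its output from a single node of the small graph.

We determine how much can be gained by abandoning this hypothesis. The answer depends on whether the small graph may be directed, even though the large graph is undirected.

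**Contributions:** We call a graph to which all networks transfer a *surrogate*.

- Every undirected graph has a directed surrogate whose size is nearly linear in the number of eigenmodes retained by the filters (Theorem 4.1). Networks thus need hardly more nodes than single filters.
- For heat filters at a fixed small accuracy, there are $N$-node graphs with only $N^{o(1)}$ retained modes whose undirected surrogates all have $\Omega(N)$ nodes (Theorem 4.2). No relaxation of the commutation hypothesis can compress them to undirected graphs.
- On the same graphs, the commutation hypothesis forces $\Omega(N)$ nodes even for directed surrogates.

**Caveat:** We require non-negative edge weights and $\|J\|,\|\tilde J\|\le1$. The latter is also assumed in the proof of Theorem 4.7 of [LTF]. Our lower bound uses both assumptions and concerns exponential filters. Our upper bound interpolates before any final activation, and its constant grows rapidly with the required accuracy. Both results are asymptotic, and we report no experiments.

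## 2 BACKGROUND: LAPLACE-TRANSFORM NETWORKS ON GRAPHS

### 2.1 Graphs and Filters

**Graphs:** A graph $G$ has finitely many nodes, node weights $\mu_x>0$ and edge weights $A_{xy}\ge0$. Its Laplacian is
$$(Lf)(x)=\mu_x^{-1}\sum_yA_{xy}\,(f(x)-f(y)).$$
The graph is *undirected* if $A$ is symmetric, and *balanced* if all weighted in- and out-degrees agree. Feature matrices carry the norm $\|X\|^2=\sum_x\mu_x|X(x)|^2$. Operators and weight matrices carry operator norms. On a balanced graph, $e^{-tL}$ is a contraction.

**Filters:** We fix a finite bank $\Psi=\{\psi_i\}_{i\in I}$ of Laplace transform filters
$$\psi_i(\lambda)=\int_0^\infty e^{-t\lambda}\,d\hat\psi_i(t).$$
Each $\hat\psi_i$ is a real measure of total variation at most one, and $\psi_i(\lambda)\to0$ as $\lambda\to\infty$. An *exponential bank* has the form $\{e^{-\lambda},e^{-2\lambda},\dots,e^{-|I|\lambda}\}$.

### 2.2 Networks

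Let $\rho(s)=\max\{s,0\}$. A $K$-layer network computes
$$X^0=X,\qquad Y^\ell=\sum_{i\in I}\psi_i(L)X^{\ell-1}W_i^\ell+B^\ell,\qquad X^\ell=\rho(Y^\ell),$$
and outputs $\Phi(L,X)=Y^K$. Biases are constant across nodes, and widths are arbitrary. We normalize $\sum_i\|W_i^\ell\|\le1$. Other weights reduce to this case by homogeneity.

In [LTF] the output is $\rho(Y^K)$. Since $y=\rho(y)-\rho(-y)$, our lower bounds also hold in that convention, up to a factor two in accuracy. For the upper bound, the last $\rho$ is applied after interpolation. Under the commutation hypothesis the order makes no difference.

## 3 WHEN CAN A SMALL GRAPH STAND IN FOR A LARGE ONE?

Theorem 4.7 of [LTF] assumes $\rho\circ\tilde J=\tilde J\circ\rho$. It bounds the error of a network by a multiple of $\delta_1+\delta_2$, where
$$\delta_1=\max_i\|\psi_i(L)-\tilde J\psi_i(\tilde L)J\|,\qquad \delta_2=\max_i\|\psi_i(\tilde L)(J\tilde J-Id)\|.$$
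We turn a normalized form of its conclusion into a definition.

**Definition 3.1.** An **$\varepsilon$-surrogate** of $G$ is a graph $\tilde G$ with linear contractions $J:\ell^2(G)\to\ell^2(\tilde G)$ and $\tilde J:\ell^2(\tilde G)\to\ell^2(G)$ such that all networks and all inputs satisfy
$$\|\Phi(L,X)-\tilde J\,\Phi(\tilde L,JX)\|\le\varepsilon K\Big(\|X\|+\sum_\ell\|B^\ell\|\Big).$$

**Definition 3.2.** For undirected $G$, the **effective rank** $k_\delta(G)$ is the number of eigenvalues $\lambda$ of $L$, with multiplicity, for which $\max_i|\psi_i(\lambda)|>\delta$.

A surrogate with $n$ nodes approximates each $\psi_i(L)$ within $\varepsilon$ by an operator of rank at most $n$. Hence
$$n\ge k_\varepsilon(G)/|I|.\tag{1}$$
At the level of single heat filters, rank is the only obstruction.

**Example 3.3.** Take an exponential bank, and let $0=\lambda_1\le\dots\le\lambda_k$ be the $k=k_\delta(G)$ retained eigenvalues. On $k$ equally weighted points, choose nested partitions with $1,\dots,k$ cells and averaging projections $E_1,\dots,E_k$. Then
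$$\tilde L=\sum_{j<k}(\lambda_{j+1}-\lambda_j)(Id-E_j)$$
is an undirected graph Laplacian with eigenvalues $\lambda_1,\dots,\lambda_k$. Let $J$ match the corresponding orthonormal eigenvectors and annihilate the others. With $\tilde J=J^*$ we obtain $\delta_1\le\delta$ and $\delta_2=0$.

## 4 ESTABLISHING THE SIZE OF SURROGATES

### 4.1 Directed Surrogates

With directed edges, (1) is nearly attained for entire networks.

**Theorem 4.1.** *Let $\Psi$ be as in Section 2.1, let $0<\varepsilon<1$, and let $G$ be undirected with $k=k_{\varepsilon/3}(G)$. Then $G$ has a balanced directed $\varepsilon$-surrogate with at most*
$$C_{\Psi,\varepsilon}\,(k+1)\log^3(k+2)$$
*nodes and with $\tilde J=J^*$.*

We prove this in Appendix B. The surrogate consists of copies of one directed tree whose leaves point back to the root. Each copy samples $G$ along a branching random walk.

### 4.2 Undirected Surrogates

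Example 3.3 suggests that undirected graphs might do equally well. One ReLU between two filters already prevents this.

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\Psi$ be an exponential bank, let $0<\varepsilon\le\varepsilon_0$, and put $u=\lfloor\frac1{41}\log_2\frac1\varepsilon\rfloor\ge2$. There are connected undirected graphs $G$, with arbitrarily large numbers $N$ of nodes, such that*
$$\log k_{\varepsilon/3}(G)\le C_\varepsilon(\log N)^{1/u},$$
*and such that an $\varepsilon$-surrogate of $G$ has at least $cN$ nodes whenever*

*(i) it is undirected, or*

*(ii) its operator $\tilde J$ commutes with $\rho$.*

The proof, in Appendix C, uses only bias-free networks of width one and depth at most two. Combining the theorems gives the separation.

**Corollary 4.3.** *For exponential banks and fixed $\varepsilon\le\varepsilon_0$, these graphs have directed $\varepsilon$-surrogates with $O(k\log^3k)=N^{o(1)}$ nodes, where $k=k_{\varepsilon/3}(G)$. Their undirected $\varepsilon$-surrogates have at least $cN\ge c\exp(c_\varepsilon(\log k)^u)$ nodes, with $c_\varepsilon>0$.*

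## 5 EXAMPLE SETTING: A GRAPH WITHOUT SMALL UNDIRECTED SURROGATES

### 5.1 Ingredients

The Reed–Muller code $RM(m,j)$ consists of the functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $j$. Its relative minimum distance is $2^{-j}$ and its dual is $RM(m,m-j-1)$. It contains the indicators of all affine subspaces, or *flats*, of codimension $j$. Its elements sum to zero on every $(j+1)$-dimensional flat (MacWilliams & Sloane, 1977). We use two further published results.

**Theorem 5.1 (Bhattacharyya et al., 2010).** *There is an absolute $c_0>0$ such that, for $0\le j<m$, every $y:\mathbb F_2^m\to\mathbb F_2$ and a uniformly random $(j+1)$-dimensional flat $E$,*
$$\Pr\Big[\sum_{z\in E}y(z)=1\Big]\ge c_0\min\{2^j\operatorname{dist}(y,RM(m,j)),\,1\}.$$
*Here $\operatorname{dist}$ is relative Hamming distance.*

**Theorem 5.2 (Kassabov, 2007).** *There is an absolute $C_0$ such that, for $m$ divisible by three, $SL_m(\mathbb F_2)$ has a generating set $\mathcal S_0$ of size at most $C_0$ with the following property. For every vector $\varphi$ in every unitary representation,*
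$$\max_{a\in SL_m(\mathbb F_2)}\|a\varphi-\varphi\|\le C_0\max_{s\in\mathcal S_0}\|s\varphi-\varphi\|.$$

This is the Kazhdan-constant form of the statement that these groups are expanders of bounded degree.

### 5.2 The Graph

Let $m>u$ be divisible by three and put $\mathcal C=RM(m,u)$. The group $SL_m(\mathbb F_2)$ acts on $\mathcal C$ by change of variables. Fix two flats $E_0,E_1$ of codimension $u$, with $0\in E_0$ and $0\notin E_1$. Let $\mathcal S$ consist of $\mathcal S_0$ and the two translations $x\mapsto x+\mathbb 1_{E_0}$ and $x\mapsto x+\mathbb 1_{E_1}$.

Let $H=(\mathbb Z/3)^{\mathcal S}$, with standard generators $e_s$. We call its elements *labels*. The graph $G$ has node set $\mathcal C\times H$, node weights $1/N$, and Laplacian $L=L_{\rm noise}+L_{\rm move}$, where
$$(L_{\rm noise}f)(x,g)=\beta\,2^u\,\mathbb E_E\big[f(x,g)-f(x+\mathbb 1_E,g)\big],$$
$$(L_{\rm move}f)(x,g)=\beta\sum_{s\in\mathcal S}\big[2f(x,g)-f(sx,g+e_s)-f(s^{-1}x,g-e_s)\big].$$
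Here $E$ is a uniformly random flat of codimension $u$, and $\beta=1/(10+20|\mathcal S|)$.

The noise makes the effective rank small, while individual code bits decay slowly. Networks can therefore check parities of these bits, which forces most nodes of an undirected surrogate to encode a codeword. Over short times the surrogate must reproduce the moves $x\mapsto sx$, which the labels identify. Symmetry of its edges then makes its distribution of codewords almost invariant under $\mathcal S$. By expansion, this distribution occupies most of the code.

## 6 CONCLUSION

Without the commutation hypothesis, Laplace-transform networks transfer to directed graphs of nearly the size dictated by rank. For heat filters, undirected graphs may allow only a constant-factor compression, whichever contractions are used. The worst-case size of undirected surrogates is thus superpolynomial in the effective rank. We have not determined its exact order, nor whether the logarithms in Theorem 4.1 are needed.

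## REFERENCES

[LTF] Anonymous. Laplace-transform-filters render spectral graph neural networks transferable. Manuscript under double-blind review.

B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 44, 2015.

A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *FOCS*, 2010.

A. Gajjar et al. Agnostic active learning of single index models with linear sample complexity. In *COLT*, 2024.

W. L. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. In *NeurIPS*, 2017.

A. Joly and N. Keriven. Graph coarsening with message-passing guarantees. In *NeurIPS*, 2024.

A. Joly, N. Keriven, and A. Roumy. CoRe-GNN: Multilevel message passing on coarsened graphs. arXiv:2608.02128, 2026.

M. Kassabov. Universal lattices and unbounded rank expanders. *Invent. Math.*, 170, 2007.

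C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. In *ICML*, 2026. arXiv:2605.31315.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *J. Mach. Learn. Res.*, 22, 2021.

A. Loukas. Graph reduction with spectral and cut guarantees. *J. Mach. Learn. Res.*, 20, 2019.

F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

S. Oveis Gharan and L. Trevisan. A new regularity lemma and faster approximation algorithms for low threshold rank graphs. arXiv:1212.1831, 2012.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

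L. Ruiz, L. F. O. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. In *NeurIPS*, 2020.

## A FURTHER DISCUSSION OF EXISTING APPROACHES

**Coarsening (Loukas, 2019; Koke et al., 2026; Joly et al., 2026):** These works interpolate from a partition of the nodes, so interpolation commutes with ReLU. Theorem 4.2(ii) limits all surrogates of this kind. Joly & Keriven (2024) already observed that an asymmetric propagation matrix is useful on a coarsening of an undirected graph. We know of no earlier lower bound separating the sizes of directed and undirected surrogates.

**Regularity for low threshold rank (Oveis Gharan & Trevisan, 2012):** A graph with $k$ large eigenvalues is approximated in cut norm by $O(k/\varepsilon^2)$ cut matrices. The partition they generate can have exponentially many cells. Theorem 4.1 uses no partition and controls nonlinear networks.

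**Sampling (Hamilton et al., 2017; Gajjar et al., 2024):** Sampled computation trees are the basis of GraphSAGE. Gajjar et al. analyze leverage-score sampling in the presence of a Lipschitz nonlinearity. Appendix B combines these ideas into one graph that serves all inputs, widths and depths. Lemma B.1 follows the entropy argument of Rudelson & Vershynin (2008).

**The short code (Barak et al., 2015):** The operator $L_{\rm noise}$ and its spectral analysis come from this work. Decoding after a local test is standard in probabilistically checkable proofs, and the almost invariance in (11) is Reiter's condition from amenability. Our contribution is to add the labeled expanding moves and to derive both properties from network transferability.

## B PROOF OF THEOREM 4.1

### B.1 A Sampling Lemma

**Lemma B.1.** *Let $(a,a')$ be a pair of random vectors in $\mathbb R^d$, each with identity second-moment matrix and length at most $\sqrt{\kappa d}$. For independent copies $(a_j,a_j')$ of the pair, put*
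$$Z=\sup_{|f|,|g|\le1}\Big|\frac1n\sum_{j=1}^n\rho(\langle a_j,f\rangle)\rho(\langle a'_j,g\rangle)-\mathbb E\,\rho(\langle a,f\rangle)\rho(\langle a',g\rangle)\Big|.$$
*If $\theta:=\log(2d)\sqrt{\kappa d\log(2n)/n}\le1$, then $\mathbb EZ\le C\theta$ with $C$ absolute.*

*Proof.* We use symmetrization, Dudley's entropy integral and the dual Sudakov inequality (Ledoux & Talagrand, 1991). The last states that, for a seminorm with Gaussian mean $M$, the Euclidean unit ball is covered by $\exp(CM^2/s^2)$ seminorm balls of radius $s$.

Condition on the sample. Put $\sigma^2=\|\frac1n\sum_ja_ja_j^\top\|$, define $\sigma'$ likewise, and let
$$\|f\|_*=\max_j\max\{|\langle a_j,f\rangle|,|\langle a'_j,f\rangle|\}.$$
The vectors of $n$ summands belonging to $(f,g)$ and $(f',g')$ have Euclidean distance at most
$$\sqrt n\,\big(\sigma'\|f-f'\|_*+\sigma\|g-g'\|_*\big).$$

Let $\mathcal N(s)$ be the covering number of the unit ball in $\|\cdot\|_*$. It equals one for $s\ge\sqrt{\kappa d}$. Volume comparison and dual Sudakov give
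$$\log\mathcal N(s)\le\min\Big\{d\log\big(1+2\sqrt{\kappa d}/s\big),\ C\kappa d\log(2n)/s^2\Big\}.$$
Using the first bound for $s\le\sqrt\kappa$ and the second otherwise, we get $\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds\le C\theta\sqrt n$. Symmetrization and Dudley's bound yield
$$\mathbb EZ\le C\theta\,\mathbb E(\sigma+\sigma').$$

First apply this to the pair $(a,a)$. Since $s^2=\rho(s)^2+\rho(-s)^2$, in that case $\sigma^2\le1+2Z$. Thus $\mathbb E\sigma^2\le1+C(\mathbb E\sigma^2)^{1/2}$, and $\mathbb E\sigma$ is bounded by an absolute constant. The same holds for $\sigma'$, which proves the lemma. □

### B.2 One Random Tree

Rescaling node and edge weights together, we may assume $\sum_x\mu_x=1$. Put $\delta=\varepsilon/3$ and $\eta=\varepsilon/6$.

The filters are continuous and vanish at infinity. We may therefore choose $R=R(\Psi,\varepsilon)$ with
$$\max_i\sup_{\lambda\ge0}\big|\psi_i\big(R(1-e^{-\lambda/R})\big)-\psi_i(\lambda)\big|\le\eta/4.$$
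Let $P=e^{-L/R}$, a Markov matrix with stationary distribution $\mu$.

Let $\mathsf T$ be the rooted tree with levels $0,\dots,b-1$ and $b\ge2$ children per non-leaf. Give a node $v$ at level $j$ the weight $w_v=b^{-j-1}$, so that each level has mass $1/b$. Let $Q$ move from a non-leaf to a uniformly random child, and from a leaf to the root. Then $w$ is stationary for $Q$. Hence $L_{\mathsf T}=R(Id-Q)$ is the Laplacian of a balanced graph.

Draw a random map $\omega:\mathsf T\to G$ as follows. The image of the root has law $\mu$. Given $\omega_v$, the images of the children of $v$ are independent with law $P(\omega_v,\cdot)$. Put $(S_\omega y)(v)=y(\omega_v)$. Every signal $y$ on $G$ satisfies
$$\mathbb E\|S_\omega y\|^2=\|y\|^2,\qquad \mathbb E\|QS_\omega y-S_\omega Py\|^2\le\frac5b\|y\|^2.$$
Indeed, non-leaves contribute at most $\|y\|^2/b$ by conditional independence. Leaves have mass $1/b$ and contribute at most $4\|y\|^2/b$.

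Both heat flows are contractions, so Duhamel's formula gives
$$\Big(\mathbb E\big\|e^{-tL_{\mathsf T}}S_\omega y-S_\omega e^{-tR(Id-P)}y\big\|^2\Big)^{1/2}\le\min\{2,\,tR\sqrt{5/b}\}\,\|y\|.$$
Integrate against $|\hat\psi_i|$. By dominated convergence and the choice of $R$, a sufficiently large $b=b(\Psi,\varepsilon)$ ensures
$$\Big(\mathbb E\|\psi_i(L_{\mathsf T})S_\omega y-S_\omega\psi_i(L)y\|^2\Big)^{1/2}\le\frac\eta2\|y\|\quad\text{for all }i\text{ and }y.\tag{2}$$

### B.3 Choosing Few Trees

Let $\mathcal U$ be spanned by the constants and the eigenvectors counted by $k_\delta(G)$. Its dimension $d$ is at most $k+1$. Its orthogonal projection $\Pi$ commutes with $L$, and $\|\psi_i(L)(Id-\Pi)\|\le\delta$.

Let $a(x)\in\mathbb R^d$ list the values at $x$ of an orthonormal basis of $\mathcal U$. The function
$$q(\omega)=\frac1d\sum_vw_v|a(\omega_v)|^2$$
is positive and has mean one. Draw $\omega^1,\dots,\omega^n$ independently from the law of $\omega$ reweighted by $q$. Let $\tilde G$ consist of $n$ disjoint copies of $\mathsf T$, with the node and edge weights of copy $j$ multiplied by $1/(nq(\omega^j))$. Let $S$ act as $S_{\omega^j}$ on copy $j$. Then $S\mathbb 1=\mathbb 1$ and $S\rho=\rho S$.

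Under the reweighted law, the vectors $a(\omega_v)/\sqrt{q(\omega)}$ satisfy the hypotheses of Lemma B.1 with $\kappa=b^b$. Apply the lemma to each pair of nodes of $\mathsf T$ and sum the expected errors. For $n=\lceil C_{\Psi,\varepsilon}\,d\log^3(2d)\rceil$, there is a sample for which all these errors are at most $\eta^2/(64|\mathsf T|^2)$. Fix such a sample.

Let $f_1,\dots,f_4$ lie in the unit ball of $\mathcal U$, and let $O_1,\dots,O_4$ be contractions on $\ell^2(\mathsf T)$, applied to each copy. Then
$$\Big|\,\big\|\textstyle\sum_lO_lS\rho(f_l)\big\|^2-\mathbb E\big\|\sum_lO_lS_\omega\rho(f_l)\big\|^2\Big|\le\eta^2/4,\tag{3}$$
where the expectation uses the original law. To see this, expand the squares. There are $16|\mathsf T|^2$ terms of the kind controlled by Lemma B.1, with coefficients $\langle O_l\mathbb 1_v,O_{l'}\mathbb 1_{v'}\rangle$ of modulus at most one.

Divide all weights of $\tilde G$ by $1+\eta^2/4$. Use (2) and (3), writing elements $g\in\mathcal U$ as $\rho(g)-\rho(-g)$. For all $f\in\mathcal U$ we obtain
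$$\begin{aligned}
(1-\eta)\|f\|^2\le\|Sf\|^2&\le\|f\|^2,\\
\|\psi_i(\tilde L)Sf-S\psi_i(L)f\|&\le\eta\|f\|,\\
\|\psi_i(\tilde L)S\rho(f)-S\Pi\psi_i(L)\rho(f)\|&\le(\delta+\eta)\|f\|.
\end{aligned}\tag{4}$$
Set $J=S\Pi$ and $\tilde J=J^*$. Both are contractions, $J\mathbb 1=\mathbb 1$, and $\|J^*J-\Pi\|\le\eta$.

### B.4 The Network Level

The inequalities (4) extend to feature matrices column by column. Put $\Gamma=\|X\|+\sum_\ell\|B^\ell\|$. On $G$ we have
$$\|Y^\ell\|\le\Gamma,\qquad\|(Id-\Pi)Y^\ell\|\le\delta\Gamma.$$
Let $\tilde Y^\ell$ be the pre-activations on $\tilde G$ for the input $JX$, and put $\Delta_\ell=\|\tilde Y^\ell-JY^\ell\|$. Biases cancel in this difference, and (4) gives $\Delta_1\le\eta\Gamma$.

In the list
$$\psi_i(\tilde L)\rho(\tilde Y^\ell),\quad\psi_i(\tilde L)\rho(JY^\ell),\quad J\psi_i(L)\rho(\Pi Y^\ell),\quad J\psi_i(L)\rho(Y^\ell),$$
consecutive terms differ by at most $\Delta_\ell$, $(\delta+\eta)\Gamma$ and $\delta\Gamma$, respectively. Hence $\Delta_{\ell+1}\le\Delta_\ell+(2\delta+\eta)\Gamma$. Finally,
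$$\|Y^K-J^*\tilde Y^K\|\le(\delta+\eta)\Gamma+\Delta_K\le K(2\delta+2\eta)\Gamma=\varepsilon K\Gamma.$$
The surrogate has $n|\mathsf T|$ nodes, as required. □

## C PROOF OF THEOREM 4.2

Let $G$ be the graph of Section 5.2. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. In particular, $|\mathcal S|$, $|H|$ and $1/\beta$ are $O(1)$. We have $\varepsilon\le2^{-41u}$, and choosing $\varepsilon_0$ small makes $u$ as large as needed.

### C.1 The Effective Rank

Characters of $\mathcal C$ are indexed by the cosets $\alpha$ of $RM(m,m-u-1)$. Let $|\alpha|$ be the least number of non-zero entries of a member of $\alpha$. Theorem 5.1 with $j=m-u-1$ shows that the corresponding eigenvalue of $L_{\rm noise}$ satisfies
$$\lambda_\alpha=\beta2^{u+1}\Pr_E\Big[\sum_{z\in E}\alpha(z)=1\Big]\ge c_0\beta\min\{|\alpha|,2^{u+1}\}.\tag{5}$$
Thus the noise connects $\mathcal C$. The moves reach all labels, so $G$ is connected.

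For small $\varepsilon_0$ we have $\log(3/\varepsilon)\le c_0\beta2^{u+1}$. Since $L\succeq L_{\rm noise}$, the min–max principle gives
$$k_{\varepsilon/3}(G)\le|H|\,(2^m+1)^{\log(3/\varepsilon)/(c_0\beta)}.$$
Also $\log_2N\ge\binom mu\ge(m/u)^u$. Together these prove the claimed bound on the effective rank.

### C.2 Slow Signals and Case (ii)

For $z\in\mathbb F_2^m$ put $\chi_z(x,g)=(-1)^{x(z)}$. Let $\mathbb 1_g$ be the indicator of the label $g$, and put
$$\mathcal V=\operatorname{span}\{\mathbb 1_g,\ \chi_z\mathbb 1_g:\ g\in H,\ z\in\mathbb F_2^m\}.$$
The moves permute these functions up to sign. The noise acts on them with eigenvalue $0$ or $2\beta$. Hence $\mathcal V$ is $L$-invariant and $\|L|_{\mathcal V}\|\le\beta(2+4|\mathcal S|)=1/5$. With $T=e^{-L}$, we have $T\succeq\frac45Id$ and $\|T^{-1}-Id\|\le\frac14$ on $\mathcal V$.

Define unit vectors $F(x)=2^{-m/2}((-1)^{x(z)})_z$. We also regard $F$ as a feature matrix on $G$, with columns in $\mathcal V$. There are orthogonal matrices $U_s$ with $F(sx)=U_sF(x)$. The minimum distance of $\mathcal C$ gives
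$$1-\langle F(x),F(x')\rangle\ge2^{1-u}\qquad(x\ne x').\tag{6}$$

Consider an $\varepsilon$-surrogate with $n$ nodes, and put $\tilde T=e^{-\tilde L}$. Networks with one and two layers give, for all signals $f$,
$$\|Tf-\tilde J\tilde TJf\|\le\varepsilon\|f\|,\qquad\|T\rho(Tf)-\tilde J\tilde T\rho(\tilde TJf)\|\le2\varepsilon\|f\|.\tag{7}$$

Suppose $\tilde J$ commutes with $\rho$. Testing on coordinate vectors and their differences shows that each row of $\tilde J$ has at most one non-zero entry. The rows of $\tilde J\tilde TJT^{-1}F$ therefore lie on $n$ lines through the origin. By (7), this matrix is within $\frac54\varepsilon$ of $F$.

A unit vector at squared distance less than $2^{-u-1}$ from such a line is at distance less than $2^{-u/2}$ from one of the line's two unit vectors. By (6), each line is this close to at most two vectors $F(x)$. If $n\le|\mathcal C|/4$, it follows that $(\frac54\varepsilon)^2\ge2^{-u-2}$, a contradiction. Since $|\mathcal C|=N/|H|$, this proves case (ii).

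For the rest of the proof, $\tilde G$ is undirected and no commutation is assumed.

### C.3 The Surrogate Reproduces Short Times

**Lemma C.1.** *For $f,\xi\in\mathcal V$ and $0<t\le1$,*

*(a) $|\langle J\xi,Jf\rangle-\langle\xi,f\rangle|\lesssim\sqrt\varepsilon\,\|\xi\|\|f\|$,*

*(b) $\|e^{-t\tilde L}Jf-Je^{-tL}f\|\lesssim\sqrt\varepsilon\,\|f\|$,*

*(c) $|\lang J\xi,\rho(Jf)\rangle-\langle\xi,\rho(f)\rangle|\lesssim\sqrt\varepsilon\,\|\xi\|\|f\|$.*

*Proof.* Applying (7) to $\pm f$ gives $\|T^2-\tilde J\tilde T^2J\|\le4\varepsilon$. Put $J_\pm=(J\pm\tilde J^*)/2$. Then $\|J_+f\|^2+\|J_-f\|^2\le\|f\|^2$. Taking self-adjoint parts gives
$$\|T^j-J_+^*\tilde T^jJ_++J_-^*\tilde T^jJ_-\|\le4\varepsilon\qquad(j=1,2).$$
Let $f\in\mathcal V$ be a unit vector and $f'=T^{-1}f$. Expanding the squares and using this estimate, we find
$$\|\tilde TJ_+f'-J_+f\|^2+\big(1-\|J_+f\|^2\big)+\|J_-f\|^2=\|\tilde TJ_-f'-J_-f\|^2+O(\varepsilon).\tag{8}$$

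Put $\Delta=\|J_-|_{\mathcal V}\|$. Since $0\preceq\tilde T\preceq Id$,
$$\|\tilde TJ_-f'-J_-f\|\le\|\tilde TJ_-(f'-f)\|+\|(Id-\tilde T)J_-f\|\le\tfrac54\Delta.$$
The left side of (8) is at least $2\|J_-f\|^2$. Maximizing over $f$ yields $2\Delta^2\le\frac{25}{16}\Delta^2+O(\varepsilon)$, so $\Delta\lesssim\sqrt\varepsilon$.

All three non-negative terms on the left of (8) are therefore $O(\varepsilon)$. This proves (a) by polarization, and (b) for $t=1$. It also shows that $\|(J-\tilde J^*)|_{\mathcal V}\|\lesssim\sqrt\varepsilon$.

For $0<t<1$, use $\lambda^t=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{\lambda}{\lambda+s}s^{t-1}ds$. It gives
$$\tilde T^tJ-JT^t=\frac{\sin\pi t}\pi\int_0^\infty s(\tilde T+s)^{-1}(\tilde TJ-JT)(T+s)^{-1}\,s^{t-1}ds.$$
On $\mathcal V$, the norm of this operator is at most
$$O(\sqrt\varepsilon)\,\frac{\sin\pi t}{\pi}\int_0^\infty\frac{s^{t-1}}{4/5+s}\,ds=O(\sqrt\varepsilon)\,(4/5)^{t-1}.$$
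This proves (b).

For (c), apply the second inequality of (7) to $T^{-1}f$ and pair with $T^{-1}\xi$. This compares $\langle\xi,\rho(f)\rangle$ with
$$\big\langle\tilde T\tilde J^*T^{-1}\xi,\ \rho(\tilde TJT^{-1}f)\big\rangle.$$
By what we have shown, $\tilde T\tilde J^*T^{-1}$ and $\tilde TJT^{-1}$ both agree with $J$ on $\mathcal V$ up to $O(\sqrt\varepsilon)$. Since $\rho$ is 1-Lipschitz, (c) follows. □

### C.4 The Surrogate Encodes Codewords

Put $\eta=\varepsilon^{1/4}$ and $\zeta=2^u\varepsilon^{1/8}\le1$. For signals on $\tilde G$, write $f\approx f'$ if $\|f-f'\|\lesssim\eta$. Let $h=|J\mathbb 1|$, and define a measure on $\tilde G$ by $\mathfrak m(v)=\tilde\mu_vh(v)^2$. Its total mass is at most one, and is $1-O(\sqrt\varepsilon)$ by Lemma C.1(a).

**Lemma C.2.** *Each node $v$ of $\tilde G$ can be assigned a codeword $x_v\in\mathcal C$ and a label $g_v\in H$ such that, with $\tilde F(v)=F(x_v)$ and $\tilde{\mathbb 1}_g$ the indicator of $\{v:g_v=g\}$,*
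$$J\mathbb 1_g\approx h\tilde{\mathbb 1}_g,\qquad\|J(F\mathbb 1_g)-h\tilde{\mathbb 1}_g\tilde F\|\lesssim\zeta.$$

*Proof.* Suppose $f$ and $|f|$ lie in the unit ball of $\mathcal V$. Expand $\|\,|Jf|-J|f|\,\|^2$ and use Lemma C.1(a) and (c), with $|s|=\rho(s)+\rho(-s)$. We obtain
$$|Jf|\approx J|f|.\tag{9}$$
In particular, $J\mathbb 1\approx h$. Every $\pm1$-valued $f\in\mathcal V$ satisfies $Jf\approx h\operatorname{sgn}(Jf)$, where $\operatorname{sgn}0=1$.

**Labels:** Taking $f=2\mathbb 1_g-\mathbb 1$ gives sets $A_g$ with $J\mathbb 1_g\approx h\mathbb 1_{A_g}$. Summing over $g$ shows that the nodes not lying in exactly one $A_g$ have $\mathfrak m$-mass $O(\eta^2)$. Label these nodes arbitrarily, and label the others by the set containing them. This proves the first claim.

By (9), $|J(\chi_z\mathbb 1_g)|\approx h\tilde{\mathbb 1}_g$. So $J(\chi_z\mathbb 1_g)$ has norm $O(\eta)$ outside $\{v:g_v=g\}$. Since $\sum_gJ(\chi_z\mathbb 1_g)=J\chi_z$, we get
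$$J(\chi_z\mathbb 1_g)\approx\tilde{\mathbb 1}_gJ\chi_z.\tag{10}$$

**Codewords:** Define $y_v:\mathbb F_2^m\to\mathbb F_2$ by $(-1)^{y_v(z)}=\operatorname{sgn}(J\chi_z)(v)$. Fix a $(u+1)$-dimensional flat $E$, which has $r=2^{u+1}$ points. Put
$$\sigma=\sum_{z\in E}\frac{\mathbb 1-\chi_z}2\in\mathcal V,\qquad\tilde\sigma(v)=\#\{z\in E:y_v(z)=1\}.$$
For $0\le j\le r$ we have $\|\sigma-j\|\le r$ and $\|J(\sigma-j)-h(\tilde\sigma-j)\|\lesssim r\eta$. Lemma C.1(c) with $\xi=\mathbb 1$, together with $h\ge0$, gives
$$\int\rho(\tilde\sigma-j)\,d\mathfrak m=\langle\mathbb 1,\rho(\sigma-j)\rangle+O(r\eta).$$
For integers $0\le s\le r$,
$$s\bmod2=\rho(s)+2\sum_{j=1}^r(-1)^j\rho(s-j).$$
The function $\sigma$ takes only even values. Hence the nodes with odd $\tilde\sigma(v)$ have $\mathfrak m$-mass $O(r^2\eta)$.

Let $x_v$ be a codeword nearest to $y_v$. Averaging over $E$ and applying Theorem 5.1 with $j=u$ yields
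$$\int\operatorname{dist}(y_v,x_v)\,d\mathfrak m\lesssim4^u\eta=\zeta^2.$$
Consequently $\|JF-h\tilde F\|^2\lesssim\eta^2+\zeta^2\lesssim\zeta^2$. Combining this with (10), averaged in squares over $z$, proves the second claim. □

### C.5 Symmetric Edges Force Almost Invariance

Let $\pi$ be the image of $\mathfrak m$ under $v\mapsto x_v$. It is a measure on $\mathcal C$ supported on at most $n$ codewords.

**Lemma C.3.** *For every $s\in\mathcal S$,*
$$\sum_{x\in\mathcal C}|\pi(sx)-\pi(x)|\lesssim2^u\sqrt\zeta.\tag{11}$$

*Proof.* Let $0<t\le1$. Since $\tilde G$ is undirected with non-negative edge weights,
$$\nu(v,v')=\tilde\mu_v\,h(v)\,(e^{-t\tilde L})_{vv'}\,h(v')$$
is a non-negative symmetric measure on pairs of nodes. Let $\nu_s$ be its restriction to the pairs with $g_{v'}=g_v+e_s$.

**Marginals:** On $G$, labels perform a random walk on $H$. Thus $e^{-tL}\mathbb 1_{g'}=\sum_gp_t(g'-g)\mathbb 1_g$, where $p_t(\pm e_s)=\beta t+O(t^2)$. Lemmas C.1(b) and C.2 give
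$$e^{-t\tilde L}(h\tilde{\mathbb 1}_{g'})\approx\sum_gp_t(g'-g)\,h\tilde{\mathbb 1}_g.$$
By Cauchy–Schwarz, the first marginal of $\nu_s$ is within $O(t^2+\eta)$ of $\beta t\,\mathfrak m$ in $\ell^1$. The second marginal satisfies the same estimate. Indeed, by symmetry of $\nu$, it is the first marginal of the restriction to label difference $-e_s$.

**Correlation:** We use Lemmas C.2 and C.1(a),(b), column by column, with $U_s$ acting on the feature index. They give
$$\begin{aligned}
\int\langle F(sx_v),F(x_{v'})\rangle\,d\nu_s
&=\sum_g\big\langle h\tilde{\mathbb 1}_gU_s\tilde F,\ e^{-t\tilde L}(h\tilde{\mathbb 1}_{g+e_s}\tilde F)\big\rangle\\
&=\sum_g\big\langle\mathbb 1_gU_sF,\ e^{-tL}(\mathbb 1_{g+e_s}F)\big\rangle+O(\zeta)\\
&=\beta t+O(t^2+\zeta).
\end{aligned}$$
For the last line, expand $e^{-tL}=Id-tL+O(t^2)$ on $\mathcal V$. The identity contributes zero. Only the move $s$ changes the label by $e_s$, so $-tL$ contributes $\beta t$.

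The total mass of $\nu_s$ is also $\beta t+O(t^2+\zeta)$. Subtracting and using (6), we obtain
$$\nu_s\{x_{v'}\ne sx_v\}\lesssim2^u(t^2+\zeta).$$
Now compare the images of $\nu_s$ under $(v,v')\mapsto sx_v$ and $(v,v')\mapsto x_{v'}$. The marginal estimates give
$$\beta t\sum_x|\pi(sx)-\pi(x)|\lesssim2^u(t^2+\zeta).$$
Take $t=\sqrt\zeta$. □

### C.6 Expansion and Case (i)

Regard $\varphi=\sqrt\pi$ as a vector in $\ell^2(\mathcal C)$ with counting measure. Then $\|\varphi\|^2\ge1/2$. Put
$$\theta=2^u\sqrt\zeta=2^{3u/2}\varepsilon^{1/16}\le2^{-u}\,2^{-u/16}.$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, Lemma C.3 gives $\|s\varphi-\varphi\|^2\lesssim\theta$ for all $s\in\mathcal S$. Theorem 5.2 extends this bound to every element of $SL_m(\mathbb F_2)=GL_m(\mathbb F_2)$.

Every flat of codimension $u$ is the image of $E_0$ or $E_1$ under this group. Conjugating the two translations therefore yields
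$$\|\varphi(\cdot+\mathbb 1_E)-\varphi\|^2\lesssim\theta\qquad\text{for every flat }E\text{ of codimension }u.$$

Let $\bar\varphi$ be the projection of $\varphi$ onto the constants. By (5) and Parseval's identity,
$$\mathbb E_E\|\varphi(\cdot+\mathbb 1_E)-\varphi\|^2\ge c_02^{1-u}\|\varphi-\bar\varphi\|^2.$$
Hence $\|\varphi-\bar\varphi\|^2\lesssim2^{-u/16}$, which is less than $1/4$ when $\varepsilon_0$ is small.

On the other hand, $\varphi$ has at most $n$ non-zero entries, so Cauchy–Schwarz gives $\|\bar\varphi\|^2\le\frac n{|\mathcal C|}\|\varphi\|^2$. If $n\le|\mathcal C|/2$, then $\|\varphi-\bar\varphi\|^2\ge1/4$, a contradiction. Therefore
$$n>\frac{|\mathcal C|}2=\frac N{2|H|}.$$
This proves case (i) and completes the proof of Theorem 4.2. □
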